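# A Covering Proof of Global Convergence for the Alternating Forward-Backward Splitting Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating Forward-Backward splitting (AFBS) method of Zhang, Qian, and Gong (2016) addresses nonconvex problems with structured sparsity. Their main theorem states that, under the Kurdyka-Łojasiewicz (KL) property, the iterates have finite length and converge to a critical point. The standard proofs of such results first arrange for one KL inequality to hold along a whole tail of the sequence, by induction or by uniformization. We show that this stage can be omitted. The steps that start in one KL neighborhood have a finite sum, however often the sequence leaves and returns, and finitely many neighborhoods cover the sequence. The proof is self-contained and also gives the sublinear rate. The theorem as printed needs a strict step size bound and bounded iterates, and we give counterexamples without them. Boundedness is proved whenever the loss and the regularizer are bounded below.

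## Introduction

Prior knowledge about groups or graphs of variables is often expressed through the model

$$\min_{x\in\mathbb{R}^d} f(x)+g(Dx), \tag{1}$$

where $f$ is a smooth loss, $D\in\mathbb{R}^{p\times d}$ describes the structure, and $g$ promotes sparsity. The function $g$ may be nonconvex and discontinuous, as the $\ell_0$ norm is. Zhang, Qian, and Gong (2016) introduced the AFBS method for a penalized form of (1). Their main result (their Theorem 2) asserts convergence of the whole sequence of iterates.

Results of this kind rest on the inequality of Łojasiewicz (1963) and Kurdyka (1998). The inequality is local, while the iterates are not known in advance to stay near any one point. Two approaches to this difficulty are standard.

The *trapping* approach chooses an iterate close to a limit point and shows, usually by induction, that the sequence never leaves a small ball (Absil, Mahony, and Andrews 2005; Attouch, Bolte, and Svaiter 2013; Li and Pong 2015; Bento et al. 2024).

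The *uniformization* approach shows that the limit points form a compact set that attracts the sequence. It then constructs a single KL inequality valid near that set (Attouch and Bolte 2009; Bolte, Sabach, and Teboulle 2014; Ochs 2019). The most concise treatment we know, by Lewis and Tian (2023, Theorems 5.4 and 6.5), takes this route. Zhang, Qian, and Gong describe their analysis as extending that of Attouch and Bolte. Their proofs are in a supplement that was not available to us, and we use none of their results.

In this paper, we give a proof that needs neither approach. We bound the length traveled from each neighborhood separately and add finitely many such bounds. Apart from elementary analysis, the only tool is the descent lemma for functions with Lipschitz gradient.

## Problem Formulation

We work with the three assumptions of Zhang, Qian, and Gong. All norms are Euclidean or spectral.

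**(A1)** $DD^T\succeq\mu_0I$ for some $\mu_0>0$.

**(A2)** $\nabla f$ exists and is $L_f$-Lipschitz. The function $g$ is proper and lower semicontinuous, and its proximal subproblems have minimizers.

**(A3)** $f(x)+g(Dx)\to\infty$ as $\|x\|\to\infty$.

For a fixed $\rho>0$, the penalized objective is

$$F(x,z)=H(x,z)+g(z),\qquad H(x,z)=f(x)+\frac{\rho}{2}\|z-Dx\|^2. \tag{2}$$

From any $(x_0,z_0)$, the AFBS method iterates

$$x_{k+1}=x_k-\eta^{-1}\nabla_xH(x_k,z_k), \tag{3}$$

$$z_{k+1}\in\operatorname*{argmin}_z F(x_{k+1},z), \tag{4}$$

with ties broken arbitrarily. Throughout, we write

$$w_k=(x_k,z_k),\qquad F_k=F(w_k),\qquad s_k=\|x_{k+1}-x_k\|,$$

$$L=L_f+\rho\|D^TD\|,\qquad C_1=\eta-L/2.$$

Since $g$ is proper, $F_k$ is finite for $k\ge1$.

A vector $v$ is a *Fréchet subgradient* of $F$ at a point $\bar w$ of finite value if $F(w)\ge F(\bar w)+\langle v,w-\bar w\rangle+o(\|w-\bar w\|)$. The *subdifferential* $\partial F(\bar w)$ consists of all limits of Fréchet subgradients at points $w\to\bar w$ with $F(w)\to F(\bar w)$. The point $\bar w$ is *critical* if $0\in\partial F(\bar w)$.

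The function $F$ has the *KL property* if the following holds at each $\bar w$ with $\partial F(\bar w)\ne\emptyset$. There are an open set $U\ni\bar w$, a number $\delta>0$, and a continuous concave function $\varphi$ on $[0,\delta)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\delta)$, such that

$$\varphi'\big(F(w)-F(\bar w)\big)\,\|v\|\ge1 \tag{5}$$

whenever $w\in U$, $0<F(w)-F(\bar w)<\delta$ and $v\in\partial F(w)$. If one can take $\varphi(r)=cr^{1-\theta}$ with $c>0$ and $\theta\in[0,1)$, then $F$ has *exponent* $\theta$ at $\bar w$. It then also has every larger exponent below $1$.

Read literally, the original statements need three qualifications, which the examples below explain. In each example, $d=p=1$, $D=\rho=1$, and (A1)–(A3) hold. The KL property holds as well. Indeed, it holds for every proper lower semicontinuous function that is semi-algebraic or, more generally, definable in the real exponential field (Attouch et al. 2010). This fact is used only in the examples.

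*Example 1* (**The Step Size Bound Must Be Strict**) The original algorithm allows $\eta=L/2$. Take $f(x)=x^2/2$, $g(z)=|z|$, $\eta=L/2=1$ and $w_0=(1,0)$. Then $w_k=((-1)^k,0)$, which does not converge.

*Example 2* (**The Assumptions Do Not Bound the Iterates**) Take $f(x)=-x^2$, $g(z)=2z^2$ and $w_0=(1,1/5)$. For every $\eta>0$, we get $z_k=x_k/5$ and $x_k=(1+\frac{6}{5\eta})^k\to\infty$.

*Example 3* (**A Power Rate Needs an Exponent**) Let $g=0$ and $f(x)=e^{-1/|x|}$ for $0<|x|\le1/2$. Set $f(0)=0$ and continue $f$ along its tangent lines for $|x|>1/2$. With $\eta=L$ and $w_0=(1/2,1/2)$, we have

$$z_k=x_k=\frac12\prod_{j<k}\Big(1-\frac{f'(x_j)}{\eta x_j}\Big),$$

and every factor lies in $(0,1)$. The only critical point is the origin. If $x_k=O(k^{-a})$ for some $a>0$, then $\sum_jf'(x_j)/x_j<\infty$. The product would then have a positive limit, a contradiction.

## Proposed Method

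The proof uses three estimates, each read directly from the iteration. Write $\nabla_xH(x,z)=G(x)-\rho D^Tz$, where $G(x)=\nabla f(x)+\rho D^TDx$ is $L$-Lipschitz.

The first estimate is the decrease of $F$. The descent lemma states that a function $\psi$ with $\Lambda$-Lipschitz gradient satisfies $\psi(x+h)\le\psi(x)+\langle\nabla\psi(x),h\rangle+\frac{\Lambda}{2}\|h\|^2$. Using (4), and then this lemma for $H(\cdot,z_k)$ together with (3), we obtain

$$F_{k+1}\le F(x_{k+1},z_k)\le F_k-C_1s_k^2. \tag{6}$$

The second estimate supplies a subgradient at the current iterate. For $k\ge1$, the point $z_k$ minimizes $F(x_k,\cdot)$. Since $H$ is differentiable, for $w=(x,z)$ we have

$$\begin{aligned}F(w)&=F(x_k,z)+H(x,z)-H(x_k,z)\\&\ge F_k+\langle\nabla_xH(w_k),x-x_k\rangle+o(\|w-w_k\|).\end{aligned}$$

Thus $v_k=(\nabla_xH(w_k),0)$ is a Fréchet subgradient of $F$ at $w_k$, and (3) gives

$$\|v_k\|=\eta s_k. \tag{7}$$

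The third estimate controls $z$. Rewrite (3) as $\rho D^Tz_k=G(x_k)+\eta(x_{k+1}-x_k)$. Subtracting consecutive instances and using (A1) gives $\rho\sqrt{\mu_0}\,\|z_{k+1}-z_k\|\le(L+\eta)s_k+\eta s_{k+1}$. Hence, with $M=1+(L+\eta)/(\rho\sqrt{\mu_0})$,

$$\|x_{k+1}-x_k\|+\|z_{k+1}-z_k\|\le M(s_k+s_{k+1}). \tag{8}$$

Finite length therefore reduces to $\sum_ks_k<\infty$. For a bounded sequence this is a local question. By compactness, it suffices that every point have an open neighborhood $U$ with

$$\sum_{k:\,w_k\in U}s_k<\infty. \tag{9}$$

For large $k$, the KL inequality bounds each term of (9) by a decrement of one nonnegative, nonincreasing sequence. Any selection of these decrements has a finite sum. So it does not matter whether the visits to $U$ are consecutive, or what happens between them.

**Remark** An adaptation of either standard approach to AFBS would also use (6)–(8), Theorem 1 below, and a telescoping KL estimate. The approaches differ in what they need beyond this.

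| Approach | Further work |
|---|---|
| Trapping | Choose an iterate whose distance to a limit point and remaining length bound fit inside the KL ball. Prove confinement and the length bound together by induction, carrying $z$ along through (8). |
| Uniformization | Show that the limit set is compact and attracts the iterates. Take a finite subcover. Merge the functions $\varphi$ and their ranges, and find a common neighborhood of the limit set. |
| This paper | Take a finite subcover. |

The individual ingredients are known. Estimating the gradient at the current iterate, and the resulting inequality (10) below, follow Absil, Mahony, and Andrews (2005); see Bento et al. (2024) for the nonsmooth form. Li and Pong (2015) use surjectivity to control one block by another, as in (8). A finite subcover also appears inside the uniformization lemma. In continuous time, Feireisl and Simondon (2000) estimate length over just those times at which a Łojasiewicz inequality applies. Our contribution is to apply compactness directly to the sums (9), an argument we have not seen elsewhere.

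## Convergence Analysis

The theorems are numbered as in Zhang, Qian, and Gong (2016). The first collects the facts that do not depend on the KL property.

**Theorem 1** *Let (A1)–(A3) hold and let $\eta>L/2$.*

*(i) For all $k$, $F_{k+1}\le F_k-C_1\|x_{k+1}-x_k\|^2$.*

*(ii) If $f$ and $g$ are bounded below, then $\{w_k\}$ is bounded.*

*(iii) If $\{w_k\}$ is bounded, then $\sum_k\|w_{k+1}-w_k\|^2<\infty$. Moreover, each limit point $\bar w$ is critical for $F$ and satisfies $F_k\downarrow F(\bar w)$.*

The main theorem and the rate are as follows.

**Theorem 2** *Let (A1)–(A3) hold, let $\eta>L/2$, and let $F$ have the KL property. Suppose that $f$ and $g$ are bounded below or, more generally, that $\{w_k\}$ is bounded. Then:*

*(i) $\displaystyle\sum_{k=0}^\infty\big(\|x_{k+1}-x_k\|+\|z_{k+1}-z_k\|\big)<\infty$.*

*(ii) $w_k$ tends to a critical point $w_*$ of $F$.*

**Theorem 3** *In the setting of Theorem 2, let $F$ have exponent $\theta\in(\frac12,1)$ at $w_*$. Then for some $C>0$ and all $k\ge1$,*

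$$\|w_k-w_*\|\le C\,k^{-\frac{1-\theta}{2\theta-1}}.$$

**Remark** A convergent sequence is bounded. Hence, for $\eta>L/2$, Theorem 2 covers every instance in which the original conclusion is true. All the losses and regularizers considered by Zhang, Qian, and Gong are nonnegative, so under (A1)–(A3) boundedness is automatic for them. Their Theorem 3 does not specify $\theta$. We read it as the exponent, following Attouch and Bolte (2009), and Example 3 shows that the KL property alone would not suffice. The three proofs are given in the supplemental material below.

## Conclusion

We have proved the global convergence of the AFBS method by showing that its length is locally finite and taking a finite subcover. The argument needs no trapping induction, no uniformized KL inequality, and no study of the topology of the limit set. The same one-step estimate yields the sublinear rate.

## Supplemental Material

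### Proof of Theorem 1

Part (i) is (6).

For (ii), add constants so that $f,g\ge0$. For $k\ge1$, each of $f(x_k)$, $g(z_k)$ and $\frac\rho2\|z_k-Dx_k\|^2$ is then at most $F_1$. Hence the vectors $h_k=D^T(DD^T)^{-1}(z_k-Dx_k)$ are bounded, and $D(x_k+h_k)=z_k$. Adding the descent lemma for $h_k$ and for $-h_k$ gives

$$f(x_k+h_k)\le f(x_k+h_k)+f(x_k-h_k)\le2f(x_k)+L_f\|h_k\|^2.$$

So the objective in (1) is bounded above at the points $x_k+h_k$. By (A3) these points are bounded, and therefore so are $x_k$ and $z_k$.

For (iii), the lower semicontinuous function $F$ is bounded below on bounded sets, so $F_k$ decreases to a finite limit $F_\infty$. Summing (6) gives $\sum_ks_k^2<\infty$, and (8) gives the first claim. Now let $w_{k_j}\to\bar w=(\bar x,\bar z)$. By lower semicontinuity, (4), and the continuity of $H$,

$$F(\bar w)\le F_\infty\le\lim_jF(x_{k_j},\bar z)=F(\bar w).$$

Thus $F_k\downarrow F(\bar w)$. Since $v_{k_j}\to0$ by (7), the definition of $\partial F$ gives $0\in\partial F(\bar w)$. ∎

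### Proof of Theorem 2

The sequence is bounded, by hypothesis or by Theorem 1(ii). We show that every point $\bar w$ has an open neighborhood $U$ satisfying (9). If $\bar w$ is not a limit point, choose $U$ containing $w_k$ for only finitely many $k$.

If $\bar w$ is a limit point, then by Theorem 1(iii) it is critical and $r_k=F_k-F(\bar w)\downarrow0$. Take $U,\delta,\varphi$ from (5), and $K\ge1$ with $r_K<\delta$. The numbers $t_k=(\eta/C_1)\varphi(r_k)$, $k\ge K$, are nonnegative and nonincreasing.

Suppose $k\ge K$, $w_k\in U$ and $s_k>0$. Then $r_k>0$ by (6). Concavity, then (6), then (5) with (7), give

$$t_k-t_{k+1}\ \ge\ \frac{\eta}{C_1}\varphi'(r_k)(r_k-r_{k+1})\ \ge\ \eta\,\varphi'(r_k)\,s_k^2\ \ge\ s_k. \tag{10}$$

The bound $s_k\le t_k-t_{k+1}$ also holds when $s_k=0$. Since every decrement is nonnegative,

$$\sum_{k\ge K:\ w_k\in U}s_k\ \le\ \sum_{k\ge K}(t_k-t_{k+1})\ \le\ t_K,$$

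which proves (9).

Finitely many of these neighborhoods cover the compact closure of $\{w_k\}$. Adding their sums gives $\sum_ks_k<\infty$, and (8) gives (i). The sequence is therefore Cauchy, and its limit is critical by Theorem 1(iii). ∎

### Proof of Theorem 3

Use the notation of the preceding proof with $\bar w=w_*$ and $\varphi(r)=cr^{1-\theta}$. Since $w_k\to w_*$, we may enlarge $K$ so that $w_k\in U$ for all $k\ge K$. For such $k$, (8) and (10) give

$$\|w_k-w_*\|\le2M\sum_{j\ge k}s_j\le2Mt_k.$$

If some $t_k$ vanishes, the sequence is eventually equal to $w_*$ and we are done. Otherwise, (5) and (7) give $c(1-\theta)\eta s_k\ge r_k^\theta$ for $k\ge K$. Put $\beta=(2\theta-1)/(1-\theta)>0$, so that $r_k^\theta$ is a constant multiple of $t_k^{1+\beta}$. Then $t_k-t_{k+1}\ge s_k\ge b\,t_k^{1+\beta}$ for a constant $b>0$. By the convexity of $t\mapsto t^{-\beta}$,

$$t_{k+1}^{-\beta}-t_k^{-\beta}\ge\beta\,t_k^{-\beta-1}(t_k-t_{k+1})\ge\beta b.$$

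This is the classical treatment of such recursions (Polyak 1987, Chapter 2). Summing gives $t_k\le(\beta b(k-K))^{-1/\beta}$ for $k>K$. Since $1/\beta=(1-\theta)/(2\theta-1)$, the claim holds for $k\ge2K$, and enlarging $C$ covers the remaining indices. ∎
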